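# How Safe Is a Possible Win? Destructive Bribery in Liquid Democracy Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the agents in a liquid democracy may approve several delegates, the outcome depends on which delegation is selected. Bentert, Boehmer, Rymar, and Tannenberg proposed to rate an alternative by the number of changes needed before it wins in no delegation. We determine how well this number can be approximated under the plurality rule on election graphs of constant depth, with the number of alternatives unrestricted. For $n$ agents and some constant $\gamma>0$, no polynomial-time algorithm achieves the factor $\gamma\sqrt n$ unless P = NP. This holds on acyclic graphs of depth and outdegree two, whether one pays per agent or per arc. The bound is tight: we give an $O(d\sqrt n)$-approximation for depth $d$ if one pays per agent, or per arc with bounded outdegree. Moreover, already for depth and outdegree two, the exact problem is $\Sigma_2^p$-complete, and even an NP oracle does not allow the factor $n^{1/4-\varepsilon}$ unless the polynomial hierarchy collapses.

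## 1 Introduction

In liquid democracy, an agent may pass its vote to another agent, who may pass it on in turn. If agents name several acceptable delegates, then their approvals form an *election graph*, and a *delegation* has to be selected from it. Different delegations may elect different alternatives. We call an alternative a *possible winner* if it is a plurality winner in at least one delegation.

How should one choose between two possible winners? Bentert et al. [2] suggest preferring the one with the larger cost of a destructive One Election Bribery. We take this to be the least number of changes to the election graph after which the alternative is no longer a possible winner. (Merely making it lose in *some* delegation costs nothing once a competitor can beat it.)

Bentert et al. prove that recognizing possible winners is NP-hard, even on acyclic graphs of depth and outdegree two. They also prove that constructive bribery is hard on such graphs, and remark that their results carry over to the destructive variants. For the proposed measure, the first result separates cost zero from cost one. This leaves two hopes. A rough estimate, which would often suffice to compare two alternatives, might be easy to compute. Failing that, a SAT solver that handles winner determination might handle the measure too. We show that both hopes fail in the worst case, on the same class of graphs.

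**Related Work.** Gölz et al. [11] studied multiple delegation options and connected them to confluent flows. For these, Chen et al. [4] gave logarithmic upper and lower bounds on approximating the maximum load. Those bounds concern vote counts rather than numbers of bribes. D'Angelo et al. [6] studied bribery of voting power, and Alouf-Heffetz et al. [1] studied constructive control by redirecting arcs when a fixed rule resolves the delegations. We know of no earlier approximation algorithm or growing inapproximability factor for our problem.

Outside liquid democracy, the margin of victory under STV is hard to approximate within $n^{1-\varepsilon}$ [14]. Completeness for $\Sigma_2^p$ is known for some control problems [10] and for many interdiction problems [12]. Polynomial inapproximability at this level goes back to Umans [19] (see also [7, 18]), and we build on it. We credit the other techniques that we borrow where we use them.

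**Our Contribution.** Table 1 summarizes our results. An $\alpha$-approximation returns a value between the optimum and $\alpha\cdot\max\{\text{optimum},1\}$.

| Variant | Cost model | Lower bound | Upper bound |
|---|---|---|---|
| Destructive, plurality | per agent, or per arc with bounded outdegree | $\Omega(\sqrt n)$ (Th. 1) | $O(d\sqrt n)$ (Th. 3) |
| The same, with an NP oracle | as above | $n^{1/4-\varepsilon}$ (Th. 2) | $O(d\sqrt n)$ (Th. 3) |
| Destructive, plurality | per arc, unbounded outdegree | $n^{1-\varepsilon}$ (Pr. 1) | $2n$ (trivial) |
| Constructive, plurality | either | | $O(\log n+d)$ (Pr. 2) |
| Destructive, majority | per agent | | $O(n^{1/3}\log n)$ (Pr. 3) |

*Table 1: Approximation factors for One Election Bribery with $n$ agents and depth $d$. Theorem 2 assumes $\Sigma_2^p\ne \mathrm{P}^{\mathrm{NP}}$, and the other lower bounds assume P ≠ NP. Theorems 1 and 2 hold on acyclic graphs of depth and outdegree two with a growing number of alternatives.*

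Section 3 contains the lower bounds. Section 4 shows that Theorem 1 is optimal up to a constant factor for every fixed depth $d\ge2$. Thus, on the graphs for which Bentert et al. prove hardness, the approximation threshold is $\Theta(\sqrt n)$. Section 5 shows that this lower bound needs both the destructive goal and the plurality rule.

## 2 Preliminaries

**Election Graphs.** We use the model of [2]. An *election graph* is a directed graph $G=(V,A)$ in which every vertex can reach a sink. The sinks are the *alternatives*, and the other $n\ge1$ vertices are the *agents*. One alternative $s$ is distinguished. The others are its *rivals*, and we assume that there is at least one. The *depth* of $G$ is the largest number of arcs on a simple path; $G$ need not be acyclic.

**Delegations.** A *partial delegation* selects one outgoing arc for each agent in some set, such that the selected arcs lead each of these agents to an alternative. The agent *votes for* that alternative. A *delegation* does this for all agents. Every partial delegation extends to a delegation: repeatedly add an agent that has an arc to an alternative or to an agent already handled. The alternative $s$ is a *possible winner* if in some delegation no rival has more votes than $s$.

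**Bribery.** A *bribery* of $G$ is an election graph $G^*=(V,A^*)$ with the same sinks. An agent is *bribed* if its outgoing arcs differ in $G$ and $G^*$. The *agent cost* is the number of bribed agents, and the *arc cost* is $|A\triangle A^*|$. Both cost models appear in [2]. A bribery is *successful* if $s$ is not a possible winner in $G^*$.

> **Destructive Plurality-One Election Bribery**
>
> **Input:** An election graph $G$, an alternative $s$, and an integer $k\ge0$.
>
> **Question:** Is there a successful bribery of cost at most $k$?

We write $\mathrm{opt}$ and $\mathrm{opt}_{\rm arc}$ for the minimum costs in the two models. Clearly $\mathrm{opt}\le\mathrm{opt}_{\rm arc}$. To *redirect* an agent to $t$ is to replace its outgoing arcs by a single arc to $t$. With maximum outdegree $\Delta$, this changes at most $\Delta+1$ arcs.

**Lemma 1.** *Let $G$ have depth at most $d$, let $G^*$ be a bribery with at most $k$ bribed agents, and let $D^*$ be a delegation of $G^*$. The set $Q$ of agents on the paths of $D^*$ that start at bribed agents has size at most $(d+1)k$.*

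*Proof.* Follow $D^*$ from a bribed agent to the next bribed agent or alternative. If there are $j$ agents strictly in between, then their selected arcs form a path of length $j$ in $G$. Hence $j\le d$. Every unbribed agent of $Q$ lies on such a segment. ∎

**Routings.** Let $H$ be a directed graph on agents and alternatives in which the alternatives are sinks. A *routing* of a set $U$ of agents sends at most one unit from each agent of $U$ to the alternatives, split arbitrarily among paths. By default, $U$ contains all agents of $H$. The routing is *complete* if every agent of $U$ sends one full unit. The *load* of a vertex is the amount on the paths containing it.

For a set $Y$ of agents and a set $T$ of alternatives, let $F(Y,T)$ consist of the agents in $U$ that have no path to an alternative avoiding $Y\cup T$. The max-flow min-cut theorem reads as follows.

**Lemma 2.** *If agents have capacity $\lambda$ and each alternative $t$ has capacity $c_t\in[0,\infty]$, then the maximum value of a routing is*
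$$\min_{Y,T}\Big(\lambda|Y|+\sum_{t\in T}c_t+|U\setminus F(Y,T)|\Big).$$
*A minimizer can be found in polynomial time. If no complete routing exists, then it satisfies $|F(Y,T)|>\lambda|Y|+\sum_{t\in T}c_t$.*

## 3 Lower Bounds

In this section, we derive Theorems 1 and 2 from one construction. The usual way to widen a gap is to give agents many followers. Here this backfires, because bribing a single such agent moves all its followers to any rival. We therefore give each follower a second option into a large *pool* of alternatives. The followers of a bribed agent can then scatter over the pool, where they do little harm. The pool is still too small to absorb many violated clauses.

### 3.1 The Construction

Let $\varphi$ be a CNF formula with one to three literals per clause in which each variable occurs at most five times. Let $|\varphi|$ be its number of variables plus its number of literal occurrences. Let $J$ be a set of variables, called *switches*. For $I\subseteq J$, put $\varphi_I:=\varphi\wedge\bigwedge_{x\in I}x$, and let $\mathrm{unsat}(\varphi_I)$ be the least number of its clauses that an assignment violates.

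**A packing instance.** We start from the gadget of Ebenlendr et al. [8] for graph balancing. Add a unit *switch clause* $(x)$ for every $x\in J$. There is

- a bin of capacity $6$ for each literal,
- a bin of capacity $|C|-1$ for each clause $C$ of $\varphi$, and
- a *switch bin* of capacity $1$ for each switch clause.

Each variable has an item of size $6$ that must be placed in the bin of one of its two literals. Each occurrence of a literal in a clause, including a switch clause, has an item of size $1$. It must be placed in the bin of that literal or of that clause.

We write $\mathrm{cap}(b)$ for the capacity of bin $b$. We obtain $\mathrm{cap}_I$ by lowering the capacity of the switch bins of $I$ to zero. The *$I$-overflow* of a placement is the total amount by which the bins exceed $\mathrm{cap}_I$.

**Lemma 3.** *If $\varphi_I$ is satisfiable, then some placement has $I$-overflow zero. Every placement has $I$-overflow at least $\mathrm{unsat}(\varphi_I)$.*

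*Proof.* Given a satisfying assignment, place each variable item at its false literal. Place the occurrences of true literals in their literal bins and all other occurrences in their clause bins. This respects $\mathrm{cap}_I$.

Conversely, given a placement, declare a literal false if its bin holds the variable item. Consider a violated clause of $\varphi_I$. Either all its occurrences are in its clause bin, which then overflows, or one of them is in a literal bin that the variable item already fills. Different clauses account for different units of overflow. ∎

**The election graph.** For integers $K,\rho\ge1$, put
$$q:=20K,\qquad \mu:=10K,\qquad \theta:=22K,\qquad p:=(\rho+7)q.$$
Take $\rho$ copies of the packing instance. The alternatives are $s$, the bins of all copies, the *pool alternatives* $z_1,\dots,z_q$, and one alternative $r_x$ for each $x\in J$. The agents are the following.

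- Each item $e$ of each copy has an *item agent* $g_e$ with arcs to its two bins. For every $j\in[q]$, there are $\mathrm{size}(e)$ *followers* of $e$ with arcs to $g_e$ and $z_j$.
- Each $x\in J$ has a *hub* $h_x$, shared by all copies, with a single arc to $r_x$. In each copy, there are $q$ *switch followers* with arcs to $h_x$ and to the switch bin of $x$ in that copy.
- *Filling agents* have a single arc to an alternative. There are $p$ of them for $s$, $p-\theta$ for each pool alternative, and $p-\mu-q\cdot\mathrm{cap}(b)$ for each bin $b$.

The resulting graph $G$ is acyclic and has depth and outdegree at most two. Its number of agents is
$$n=O\big(\rho K\,(K+\rho|\varphi|)\big).\tag{1}$$

**Lemma 4.** *Let $G^*$ be a bribery of $G$ with at most $K$ bribed agents, and let $I:=\{x\in J\mid (h_x,r_x)\notin A^*\}$. If $\varphi_I$ is satisfiable, then $s$ is a possible winner in $G^*$. This remains true if $G$ has additional filling agents for $s$.*

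*Proof.* Choose a delegation $D^*$ of $G^*$ in which $h_x$ votes directly for $r_x$ for all $x\in J\setminus I$. Let $Q$ be as in Lemma 1, so $|Q|\le3K$. Fix a placement with $I$-overflow zero and use it in every copy.

The agents in $Q$ keep their arcs from $D^*$. All other agents are unbribed, and they act as follows.

- Filling agents and hubs use their only arc. Item agents vote for the bin given by the placement.
- A follower of $e$ delegates to $g_e$ if $g_e\notin Q$. Otherwise it votes for its pool alternative.
- A switch follower of $x$ delegates to $h_x$ if $x\notin I$. Otherwise it votes for its switch bin.

This is a delegation, as $D^*$ leads from $Q$ only to $Q$ and to alternatives. An agent outside $Q$ delegates into $Q$ only via a hub $h_x$ with $x\notin I$, and its vote then goes to $r_x$. So the arcs selected in $Q$ bring any other rival at most $3K$ votes.

At least $p-K$ filling agents vote for $s$. The rivals receive no more:

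- Each $r_x$ receives at most $\rho q+1+3K\le p-K$ votes.
- Each item agent in $Q$ sends at most six followers to a given pool alternative. That alternative thus receives at most $p-\theta+18K+3K=p-K$ votes.
- From outside $Q$, a bin $b$ receives at most $q\cdot\mathrm{cap}_I(b)$ followers and at most $q(\mathrm{cap}(b)-\mathrm{cap}_I(b))$ switch followers. It also receives at most six item agents. Its total is at most $p-\mu+6+3K\le p-K$. ∎

**Lemma 5.** *Let $I\subseteq J$ satisfy $\rho\cdot\mathrm{unsat}(\varphi_I)>44K$. Then redirecting the hubs of $I$ to $z_1$ is a successful bribery.*

*Proof.* After this bribery, $s$ has exactly $p$ votes in every delegation. Suppose that in some delegation no rival has more than $p$ votes. The item agents define a placement in each copy.

Consider a bin $b$ that exceeds $\mathrm{cap}_I(b)$ by $o_b\ge1$. Take the followers of the items in $b$. If $b$ is a switch bin of $I$, then also take its $q$ switch followers. These are $q(\mathrm{cap}(b)+o_b)$ agents, and each votes for $b$ or for a pool alternative. At most $\mu+q\cdot\mathrm{cap}(b)$ of them vote for $b$. Hence at least $qo_b-\mu\ge qo_b/2$ of them vote in the pool.

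These sets of agents are disjoint for different bins. By Lemma 3, the pool therefore receives at least $\frac q2\,\rho\cdot\mathrm{unsat}(\varphi_I)>q\theta$ votes besides those of its filling agents. So some pool alternative has more than $p$ votes, a contradiction. ∎

### 3.2 Polynomial-Time Algorithms

Feige [9] proved the following for some constant $\delta>0$. Given a 3-CNF formula with $m$ clauses in which each variable occurs exactly five times, it is NP-hard to distinguish whether it is satisfiable or every assignment violates at least $\delta m$ clauses.

**Theorem 1.** *There is a constant $\gamma>0$ such that the following holds in both cost models, on acyclic election graphs of depth and outdegree at most two. It is NP-hard to distinguish optimum $0$ from optimum greater than $\gamma\sqrt n$. Moreover, unless P = NP, there is no polynomial-time $\gamma\sqrt n$-approximation, even for instances in which $s$ is a possible winner.*

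*Proof.* Let $\varphi$ be such a formula, with $m$ sufficiently large. Apply the construction with $J=\emptyset$, $\rho=1$, and $K=\lfloor\delta m/45\rfloor$. By (1), we have $n=O(K^2)$. So $K\ge3\gamma\sqrt n$ for a suitable constant $\gamma>0$.

If $\varphi$ is satisfiable, then $\mathrm{opt}_{\rm arc}\ge\mathrm{opt}>K$ by Lemma 4. Otherwise $\mathrm{unsat}(\varphi)\ge45K$, and Lemma 5 with $I=\emptyset$ shows that both optima are $0$. This proves the first claim.

For the second claim, let $G_j$ arise from $G$ by adding $j$ filling agents for $s$, where $0\le j\le n$. If $\varphi$ is satisfiable, then every $G_j$ has optimum greater than $K$ by Lemma 4.

Otherwise, $s$ is a possible winner in $G_n$ but not in $G_0$. Take the smallest $j$ for which it is a possible winner in $G_j$. Redirecting one added agent to a rival is successful in $G_j$, so the optimum is $1$ or $2$. On this instance, a $\gamma\sqrt n$-approximation returns at most $2\gamma\sqrt{2n}\le K$. Running the algorithm on all $G_j$, each time for at most its polynomial time bound, thus distinguishes the two cases. ∎

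In the arc cost model, a large outdegree lets us protect agents directly, and the gap becomes almost linear. No more is possible: moving the heads of all arcs that enter $s$ to a rival is successful and has arc cost at most $2n$.

**Proposition 1.** *For every $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{opt}_{\rm arc}=0$ from $\mathrm{opt}_{\rm arc}>n^{1-\varepsilon}$ on acyclic election graphs with three alternatives, depth at most five, and unbounded outdegree.*

*Proof.* By [2, Theorem 1], it is NP-hard to decide whether $s$ is a possible winner in an acyclic election graph $G_0$ with three alternatives and depth two. Replace each arc by $K+1$ parallel paths of length two through new agents. Let $E$ be the number of agents at this point, and put $B:=2E+4K$. Give each original agent $B$ new agents whose only arc leads to it. Add $B/2$ agents whose only arc leads to $s$.

Every delegation of the new graph induces one of $G_0$. Write $v_t$ for the votes of $t$ in the latter. If $s$ is not a possible winner in $G_0$, then some rival has at least $B(v_s+1)$ votes, while $s$ has at most $Bv_s+B/2+E<B(v_s+1)$. So $\mathrm{opt}_{\rm arc}=0$.

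Now let $s$ win in a delegation of $G_0$, with vote counts $v_t$, and change at most $K$ arcs. Each arc of that delegation retains an intact path, which we select. All but at most $K$ of the agents added in the last two steps retain their arc, which we also select. In any extension, $s$ has at least $Bv_s+B/2-K=Bv_s+E+K$ votes, and a rival $t$ has at most $Bv_t+E+K$. So $\mathrm{opt}_{\rm arc}>K$.

The new graph has $O(K\|G_0\|^2)$ agents, where $\|G_0\|$ counts vertices and arcs. Taking $K=\|G_0\|^{\lceil3/\varepsilon\rceil}$ gives $K\ge n^{1-\varepsilon}$ for all large instances. ∎

### 3.3 Algorithms with an NP Oracle

The gap in Theorem 1 can be resolved by one call to an NP oracle. We now use the switches to obtain a gap that withstands such an oracle.

Let $\Gamma(x,y)$ be a Boolean circuit of size $\sigma$. It *accepts* the word $x$ if $\Gamma(x,y)=1$ for all $y$. In the Monotone Minimum Weight Word problem, the set of accepted words is nonempty and closed under changing zeros to ones. One seeks the least number $w(\Gamma)$ of ones in an accepted word. Deciding whether $w(\Gamma)\le k$ is $\Sigma_2^p$-hard. For every $\varepsilon>0$, so is approximating $w(\Gamma)$ within $\sigma^{1-\varepsilon}$. This is due to Umans [19] and Ta-Shma, Umans, and Zuckerman [18]; see also [17].

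**Theorem 2.** *In both cost models, on acyclic election graphs of depth and outdegree at most two, Destructive Plurality-One Election Bribery is $\Sigma_2^p$-complete. For every $\varepsilon>0$, no polynomial-time algorithm with an NP oracle achieves the factor $n^{1/4-\varepsilon}$ on these graphs, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

*Proof.* For membership, guess a bribery and check all its delegations.

For hardness, let $J\neq\emptyset$ be the set of $x$-inputs of $\Gamma$. Encode the condition $\Gamma(x,y)=0$ by clauses with at most three literals, using one variable per gate. Replace each variable that occurs more than once by one copy per occurrence, joined by a cycle of implications. For each $x$-input, designate one copy as its switch. This yields a formula $\varphi$ as required in Section 3.1, with $|\varphi|=O(\sigma)$.

The formula $\varphi_I$ is satisfiable if and only if $\Gamma$ rejects some word that is one on $I$. By monotonicity, this holds if and only if $\Gamma$ rejects the indicator word of $I$.

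Apply the construction with $K=2|J|$ and $\rho=44K+1$. By (1), we have $n=O(\sigma^4)$. Writing $w=w(\Gamma)$, we claim that $\mathrm{opt}=w$ and $\mathrm{opt}_{\rm arc}=2w$.

(≤) Let $I$ be the support of an accepted word with $w$ ones. Then $\mathrm{unsat}(\varphi_I)\ge1$. By Lemma 5, redirecting $w$ hubs is successful, and this changes $2w$ arcs.

(≥) Consider a bribery of agent cost less than $w$ or arc cost less than $2w$. It bribes at most $K$ agents. Define $I$ as in Lemma 4. Each hub of $I$ has lost its only arc and must have gained another, so $|I|<w$. Hence $\varphi_I$ is satisfiable, and the bribery is not successful.

This proves $\Sigma_2^p$-hardness. One oracle call tests whether $w=0$. If $w\ge1$, then an $n^{1/4-\varepsilon}$-approximation estimates $w$ within $O(\sigma^{1-4\varepsilon})$. This is at most $\sigma^{1-\varepsilon}$ for large $\sigma$. ∎

## 4 A Matching Algorithm

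In this section, we show that Theorem 1 cannot be improved for constant depth.

**Theorem 3.** *There is a polynomial-time algorithm that, on an election graph of depth $d$, finds a successful bribery redirecting at most $15d\sqrt{n\cdot\max\{\mathrm{opt},1\}}$ agents. This is a $15d\sqrt n$-approximation for the agent cost and, with maximum outdegree $\Delta$, a $15(\Delta+1)d\sqrt n$-approximation for the arc cost.*

The algorithm looks for briberies whose success is certified by a cut. As in [3, 13], it finds them by charging a price $\lambda$ per cut vertex. The main work is to show that if it finds none, then $s$ remains a possible winner after every small bribery.

We first need a rounding lemma. It works backward from the sinks, as Chen et al. [4] do, and applies the rounding of Lenstra, Shmoys, and Tardos [15] to each layer.

**Lemma 6.** *Let $H$ be an election graph of depth at most $d$. Let $f$ be a complete routing in which every agent has load at most $\lambda$. Then $H$ has a delegation in which the votes of each alternative exceed its load under $f$ by at most $d\lambda$.*

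*Proof.* View $f$ as a flow on arcs and cancel all cycles. The *height* of an agent is the length of a longest path that starts at it and uses only arcs with positive flow. It lies in $[d]$.

In round $i=1,\dots,d$, we select arcs for the agents of height $i$. The *account* of an alternative $t$ is the number of handled agents that vote for $t$, plus the flow from unhandled agents into $t$ or into these agents. It starts as the load of $t$ and ends as its number of votes.

In round $i$, the outflow of each agent $v$ of height $i$ equals its load and is divided among the accounts. Selecting an arc for $v$ moves this entire load into one account. Consider the bipartite graph that joins these agents to the accounts in which they have a positive share. Shift shares along cycles, keeping all totals fixed, until this graph is a forest. Root each tree at an account.

Assign each agent that is a leaf to its parent, and every other agent to one of its children. Select a corresponding arc. An account can gain only from its parent, so it grows by at most $\lambda$ in this round. ∎

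**The procedure.** It has two parameters $\lambda,M\in[n]$. In all routings, every agent has capacity $\lambda$.

*Step 1: Weaken $s$.* Give $s$ infinite capacity and all rivals capacity zero. Let $\pi$ be the maximum value of a routing. Lemma 2 yields a set $Y_s$ with $\pi=\lambda|Y_s|+|R|$, where $R$ is the set of agents that can reach $s$ in $G-Y_s$.

Let $X_s$ consist of $Y_s$ and $\min\{M,|R|\}$ agents of $R$, and put $c:=\pi-M$. If $c\le0$, then redirect $X_s$ to a rival and stop.

*Step 2: Remove the congested part.* Start with $W=P=\emptyset$, and give all alternatives infinite capacity. While $G-W$ has no complete routing, do the following.

- Use Lemma 2 in $G-W$ to find $Y$ with $|F(Y,\emptyset)|>\lambda|Y|$.
- For each $y\in Y$, choose a path in $G$ from $y$ to an alternative, and add its agents to both $P$ and $W$.
- Add the set $F(Y,\emptyset)$ found in the first item to $W$.

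*Step 3: Test the rivals.* If $|W|>c$, then redirect $X_s\cup P$ to a rival and stop. Otherwise, consider each rival $t$ in turn. Give $t$ capacity $c-|W|$, all other rivals capacity $c$, and $s$ infinite capacity.

If $G-W$ has no complete routing with these capacities, then take $(Y,T)$ from Lemma 2. We have $s\notin T$, and $T\ne\emptyset$ because Step 2 has ended. Redirect $X_s\cup P\cup Y$ to one rival in $T$ and stop.

If every rival $t$ admits a complete routing $f_t$, then report *failure*.

Step 2 terminates because $W$ grows in each iteration. It maintains two properties:

1. All out-neighbors of an agent in $W\setminus P$ lie in $W$.
2. Every agent in $P$ has a path to an alternative that uses only agents in $P$.

The first holds because an agent of $F(Y,\emptyset)\setminus Y$ with an out-neighbor outside $W\cup F(Y,\emptyset)$ would have a path to an alternative in $G-W$ avoiding $Y$. The second holds by construction. Consequently, every path from $W$ to an alternative meets $P$ before leaving $W$. Also, $W$ and the alternatives induce an election graph.

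**Lemma 7.** *Every bribery returned by the procedure is successful and redirects at most $(d+2)n/\lambda+M$ agents.*

*Proof.* Once $X_s$ is redirected to a rival, only agents in $R\setminus X_s$ can vote for $s$. If $c\le0$, then $|R|\le M$, so there are none and $s$ loses. Otherwise there are at most $c$.

Once $P$ is redirected, all of $W$ votes for the chosen rival. This settles the case $|W|>c$. In the remaining case, all of $W\cup F(Y,T)$ votes within $T$, and Lemma 2 gives $|W|+|F(Y,T)|>c|T|$. So in every delegation, some rival has more than $c$ votes.

For the size, note that $|X_s|\le n/\lambda+M$, and that $|Y|\le n/\lambda$ in Step 3. An iteration of Step 2 adds at most $d|Y|$ agents to $P$ and more than $\lambda|Y|$ new agents to $W$. Hence $|P|\le dn/\lambda$. ∎

**Lemma 8.** *Let $k\ge1$ and $M\ge6dk\lambda$. If the procedure reports failure, then $\mathrm{opt}>k$.*

*Proof.* Let $G^*$ be a bribery with at most $k$ bribed agents. Fix a delegation $D^*$ of $G^*$, and let $Q$ be as in Lemma 1. We build a delegation of $G^*$ in which $s$ wins.

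The agents in $Q$ use their arcs from $D^*$. The agents in $W\setminus Q$ are unbribed. They use their arcs from a fixed delegation of the election graph induced by $W$ and the alternatives. Together, this is a partial delegation on $Q\cup W$. Let $u_t$ be the number of agents of $W$ that vote for the rival $t$ in it.

Since $\sum_tu_t\le|W|$, there are coefficients $a_t\ge0$ with $\sum_ta_t=1$ and $a_t|W|\ge u_t$. Then $f:=\sum_ta_tf_t$ is a complete routing of $G-W$. Under $f$, agents have load at most $\lambda$, and each rival $t$ has load at most $c-a_t|W|\le c-u_t$.

Obtain $H$ from $G-W$ by deleting the outgoing arcs of each agent in $Q\setminus W$ and identifying that agent with the alternative it votes for. The agents of $H$ are unbribed, and $H$ has depth at most $d$. Discard the paths of $f$ that start in $Q$, and stop every other path at its first agent in $Q$, if it has one. This gives a complete routing of $H$ in which $t$ has load at most $c-u_t+\lambda|Q|$.

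Round this routing by Lemma 6 and combine the result with the partial delegation on $Q\cup W$. We obtain a delegation of $G^*$ in which each rival has at most
$$c+(\lambda+1)|Q|+d\lambda\ \le\ \pi-M+2(d+1)k\lambda+d\lambda\ \le\ \pi-k\lambda$$
votes. The last inequality uses $M\ge6dk\lambda\ge(3d+3)k\lambda$.

At most $k\lambda$ units of the routing from Step 1 meet a bribed agent. Hence at least $\pi-k\lambda$ agents can reach $s$ in $G^*$. Let all agents that can reach $s$ vote for $s$. No other agent has an arc to one of them, so no rival gains a vote. Now $s$ wins. ∎

*Proof of Theorem 3.* Run the procedure for all $\lambda,M\in[n]$ and output the cheapest bribery found. It is successful by Lemma 7.

Let $k:=\max\{\mathrm{opt},1\}\le n$. Consider the run with $\lambda=\lceil\sqrt{n/k}\,\rceil$ and $M=\min\{n,6dk\lambda\}$. If $M=n$, then it stops in Step 1. Otherwise it does not fail, by Lemma 8. It therefore returns a bribery redirecting at most
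$$(d+2)\sqrt{nk}+6dk\big(\sqrt{n/k}+1\big)\le15d\sqrt{nk}$$
agents. The claim on arc costs follows from $\mathrm{opt}\le\mathrm{opt}_{\rm arc}$. ∎

## 5 Two Easier Variants

In this section, we show that Theorem 1 extends neither to the constructive goal nor to the majority rule. In the constructive variant, a bribery is successful if it makes $s$ a possible winner.

**Proposition 2.** *Given an election graph and a bound $d$ on its depth, one can make $s$ a possible winner in polynomial time at cost at most $(1+\ln 2n)k+d$. Here $k$ is the optimal cost in either model.*

*Proof.* For a set $X$ of agents, let $R(X)$ be the set of agents that can reach $X\cup\{s\}$. Fix $p\in[n]$. Let $\psi(X)$ be the maximum value of a routing whose paths may also end in $X$, where rivals have capacity $p$ and all other capacities are infinite.

Maximum flow is submodular in the set of sinks [16]. So $h(X):=\psi(X)+\min\{|R(X)|,p\}$ is monotone, submodular, and integral, with maximum $n+p\le2n$. The greedy algorithm reaches this maximum with a set at most $1+\ln2n$ times as large as necessary [20]. Keep the smallest such set $X$ over all $p$.

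Take an optimal bribery with a winning delegation, and stop each path at its first bribed agent. This shows that the bribed agents attain the maximum of $h$ when $p$ is the number of votes of $s$. Hence $|X|\le(1+\ln2n)k$.

Now add $d$ more agents to $X$, each time maximizing the growth of $R(X)$, and give every agent in $X$ an arc to $s$. If no agent remains outside $R(X)$, then we are done. Otherwise, let $w$ be the largest growth that is still possible. Each of the $d$ steps gained at least $w$, so $s$ can receive at least $p+dw$ votes.

The remaining agents have a complete routing to the rivals with rival loads at most $p$. Each of them has load at most $w$, as at most $w$ remaining agents can reach it. By Lemma 6, they have a delegation that gives each rival at most $p+dw$ votes. ∎

Under the majority rule, $s$ wins in some delegation exactly if at least $n/2$ agents can reach it [2]. With agent costs, the destructive problem thus asks for the fewest agents whose deletion leaves fewer than $n/2$ agents with a path to $s$. Our algorithm guesses a vertex of the optimal cut, an idea used for Minimum $k$-Union in [5].

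**Proposition 3.** *With agent costs, Destructive Majority-One Election Bribery has a polynomial-time $O(n^{1/3}\log n)$-approximation on all election graphs.*

*Proof.* The case of optimum zero is easy to recognize. So guess the optimum $k\ge1$, let $X^*$ be an optimal set, and put $\alpha:=\lceil n^{1/3}\rceil$.

We delete agents in rounds, always discarding the rivals and the agents that cannot reach $s$. Suppose that $\ell\ge1$ more agents have to be cut off, where a deleted agent counts as cut off. Deleting what remains of $X^*$ achieves this. If $\ell\le\alpha k$, then we delete any $\ell$ agents and finish.

Otherwise, we find a nonempty set $Y$ with $|Y|\le4\alpha k$ that cuts off at least $|Y|\ell/(2\alpha k)$ agents. We use Lemma 2 in the following form. If a set $U$ has no complete routing to $s$ with agent capacity $\lambda$, then we obtain a nonempty $Y$ that cuts off more than $\lambda|Y|$ agents of $U$. In particular, $|Y|<|U|/\lambda$.

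- Suppose $k>\alpha$. Let $U$ contain all agents and put $\lambda=\ell/(2k)$. The set $X^*$ prevents a complete routing, and $|Y|<2n/\alpha\le2\alpha k$.
- Suppose $k\le\alpha$. Let $U$ contain all agents and put $\lambda=n/(\alpha k)>1$. If there is no complete routing, then $|Y|<\alpha k$, and $Y$ is as required.
- In the remaining case, $k\le\alpha$ and the last routing exists. By flow integrality, we can give each agent one path to $s$ such that each agent $v$ lies on the paths of a set $U_v$ of at most $2n/(\alpha k)$ agents. For some $v\in X^*$, at least $\ell/k$ agents of $U_v$ are cut off by $X^*$. So $U_v$ has no complete routing with capacity $\ell/(2k^2)\ge \ell/(2\alpha k)$. Trying all $v$, we find $Y$ with $|Y|<4nk/(\alpha\ell)\le4\alpha$.

Deleting $Y$ multiplies $\ell$ by at most $e^{-|Y|/(2\alpha k)}$. All rounds but the last thus delete at most $2\alpha k\ln n$ agents in total, and the last deletes at most $4\alpha k$. Finally, we redirect the deleted agents to a rival. ∎

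## 6 Conclusion and Future Work

We have shown that the cost of ruling out a possible plurality winner has approximation threshold $\Theta(\sqrt n)$ for every constant depth $d\ge2$, if one pays per agent or the outdegree is bounded by a constant of at least two. The constructive cost admits a logarithmic approximation on the same graphs. The two directions also differ in their exact complexity: the constructive problem is in NP, while the destructive one is $\Sigma_2^p$-complete. Three questions remain open.

First, our upper bound deteriorates with the depth. With agent costs and unbounded depth, we know only that the threshold lies between $\Omega(\sqrt n)$ and $n$.

Second, for algorithms with an NP oracle, our bounds leave the exponent between $1/4$ and $1/2$, even for depth and outdegree two.

Third, the proof of Theorem 1 uses $\Theta(\sqrt n)$ alternatives. It would be interesting to determine the threshold for agent costs when the number of alternatives is constant.
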